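# The Statistical Price of Tuning the Trade-off Between Creativity and Reality in Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model should respect its training data and still leave probability for valid outputs that it has never seen. Sinha, Song and Zhou describe this balance by softmax regression with three terms: a squared loss for reality, an entropy bonus of weight $\gamma$ for creativity, and a ridge penalty on the logits. They suggest choosing $\gamma$ from properties of the data such as size and coverage. We determine how far tuning can go when the data are $m$ independent samples from a distribution on $n$ tokens.

First, let the logits be unrestricted and let $\Lambda=\min\{n,\log(m/n)\}\to\infty$. Consider rules that choose $\gamma$ from the sample size and the token counts truncated at a constant. Without ridge, their best worst-case Kullback–Leibler (KL) risk is $(1/e+o(1))\frac nm\log\Lambda$, whereas the minimax risk is $\Theta(n/m)$. Tuning a scalar ridge weight in the same way gains at most a factor of two. A rule that reads the full counts removes the factor $\log\Lambda$.

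Second, replacing the squared loss by cross-entropy is polynomially worse. With unrestricted logits, no ridge, $n\ge3$ and $m\gg n\log n$, the risk becomes $\Theta((n\log n/m)^{2/3})$, even if an oracle chooses $\gamma$.

Third, a small model does not help. For large even $n$ and large $m$, we give a correctly specified model with two parameters in which, with probability at least $1/3$, every stationary point for every $\gamma$ and every diagonal ridge has total variation error $\Omega(\min\{1,\sqrt{n/m}\})$. This order is tight.

## 1 Introduction

Large language models generate each token from a softmax distribution, and two demands are placed on it. It should be faithful to the training data. It should also be creative, since a finite training set omits many valid outputs.

Sinha, Song and Zhou [SSZ23] turned this tension into an optimization problem. Given $A\in\mathbb R^{n\times d}$, a target $b$ and a diagonal matrix $W$, they let $f(x)$ be the softmax of $Ax$ and minimize

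$$L(x)=(1-\gamma)\cdot\underbrace{\tfrac12\|f(x)-b\|_2^2}_{\text{reality}}\;-\;\gamma\cdot\underbrace{H(f(x))}_{\text{creativity}}\;+\;\tfrac12\|WAx\|_2^2, \tag{1}$$

where $H$ is the Shannon entropy. Under a strong ridge penalty and a good initialization, they show that an approximate Newton method converges, with nearly input-sparsity time per iteration. They leave $\gamma$ to the user, and suggest that it should reflect the size, coverage and soundness of the training set.

A faster algorithm would reach the same solution sooner, but would not make it a better solution. This leads to the following question.

> *How close can the trained model get to the distribution that produced the data, if the trade-off is tuned as well as possible?*

**Definition 1.1** (Informal version of Definitions 4.1 and 4.2). The vector $b$ is the empirical distribution of $m$ independent samples from an unknown distribution $p$, so the data are perfectly sound.

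- A *trained model* is $q=f(x)$ for a stationary point $x$ of $L$.
- A *size and coverage rule* chooses the weights from $m$, $n$ and the token counts truncated at a constant. It knows which tokens are unseen, which were seen once, and so on up to that constant.

Our main measure of error is $\mathrm{KL}(p\|q)$, the excess log loss on fresh data. It charges the model both for neglecting valid unseen tokens and for wasting probability on invalid ones.

### 1.1 Our Results

The benchmark is add-one smoothing, whose expected KL error is at most $n/m$ for every $p$. Our main result is that tuning by size and coverage cannot match it.

**Theorem 1.2** (Informal version of Theorem 6.1). *Let $A$ have rank $n$, and let $\Lambda=\min\{n,\log(m/n)\}\to\infty$. For $W=0$, the best size and coverage rule has worst-case KL risk*

$$\Big(\frac1e+o(1)\Big)\cdot\frac nm\cdot\log\Lambda .$$

*A rule that also chooses a ridge $W=wI_n$ has at least $1/2-o(1)$ times this risk.*

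For $n\ge\log(m/n)$, the price is therefore a factor of order $\log\log(m/n)$. The optimum for $W=0$ is attained from size alone, so coverage does not even improve the leading constant. By a known duality, the $W=0$ statement is also the exact asymptotic risk of cross-entropy training with weight decay on the logits. The restriction on the rule is necessary, because one statistic of the large counts removes the price (Proposition 6.2).

There are two other natural ways to try to improve (1). One is to use cross-entropy as the reality loss, which gives the confidence penalty of [PTC+17].

**Theorem 1.3** (Informal version of Theorem 6.3). *Let $A$ have rank $n\ge3$, let $W=0$, and let $m\gg n\log n$. With cross-entropy in place of the squared loss, the worst-case KL risk is $\Theta((n\log n/m)^{2/3})$. The lower bound holds even if $\gamma$ is chosen with knowledge of the sample and of $p$.*

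So the unusual choice of the squared loss in [SSZ23] is polynomially better than the standard one. The other way is to use a low-dimensional model that contains $p$.

**Theorem 1.4** (Informal version of Theorem 6.4). *For large even $n$ and large $m$, there are $A\in\mathbb R^{n\times2}$ and $p=f(x^*)$ with the following property. With probability at least $1/3$, every trained model, for every $\gamma$ and every diagonal $W$, is at total variation distance $\Omega(\min\{1,\sqrt{n/m}\})$ from $p$. This order is tight.*

The lower bounds hold for all stationary points, so no improvement of the optimizer avoids them.

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines training and tuning. Section 5 outlines the proofs, Section 6 states the results formally, and Section 7 concludes. Full proofs are in the appendix.

## 2 Related Work

**Softmax Regression.** The squared softmax loss was studied in [DLS23], and [SSZ23] added the entropy term. Both works treat $b$ as fixed and analyze optimization. The sampling model and the formal meaning of coverage used here are ours, and our results do not contradict their convergence theorems.

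**Maximum Entropy Smoothing.** For $W=0$ and unrestricted logits, (1) is a maximum entropy problem with quadratically relaxed constraints. Chen and Rosenfeld [CR00] discuss its equivalence to a Gaussian prior on the logits, and observe that it discounts counts logarithmically. The ridge-free case of Lemma A.3 is that observation. Dudík, Phillips and Schapire [DPS07] treat the duality in general. Their guarantees for this penalty decay like $m^{-1/2}$ and depend on the norm of the competing logits. Goodman [Goo04] argued experimentally for replacing the Gaussian prior. These are the closest works to Theorem 1.2. To our knowledge, neither the worst-case rate of the method nor its failure to be minimax was known.

**Distribution Estimation.** For fixed $n$, the minimax KL risk is $(1+o(1))\frac{n-1}{2m}$ [BS04]. Mourtada [Mou25] surveys the area and proves sharp high-probability bounds. The $\log\log(1/\delta)$ factor in that work comes from the confidence level and is a different effect from ours. Smoothing by the number of distinct tokens adapts to sparsity [FOOP17, Mou25], and we borrow this idea in Proposition 6.2. Estimating coverage from small counts goes back to Good [Goo53]. We use leave-one-out analysis as in [MG22], and matched Poisson mixtures as in [VV11, WY16].

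**Entropy Regularization and Squared Loss.** Meister, Salesky and Cotterell [MSC20] compare the confidence penalty with label smoothing, and note that only the latter forbids sparse outputs. Label smoothing corresponds to add-constant smoothing [MBS+24]. We know of no earlier worst-case rate for the confidence penalty. That squared distance can be a poor guide to total variation is classical [DL01]. Theorem 1.4 shows that this persists in a two-parameter softmax model under every choice of the regularizers in (1).

## 3 Preliminary

**Basic.** We write $[n]=\{1,\dots,n\}$ and $\log^+y=\max\{\log y,0\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines. For distributions $p,q$ on $[n]$, let $\mathrm{KL}(p\|q)=\sum_ip_i\log(p_i/q_i)$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

**Samples.** Let $N_i$ be the number of occurrences of token $i$ among $m$ independent samples from $p$, and let $b=N/m$. Token $i$ is *unseen* if $N_i=0$. We put

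$$r:=\frac mn,\qquad D:=|\{i:N_i\ge1\}|,\qquad S:=\frac1n\sum_{i=1}^n\log(1+N_i).$$

**Count Units.** For the true distribution $p$ and a model $q$, we write $\theta_i:=mp_i$ and $t_i:=mq_i$. We let $g:=(\prod_it_i)^{1/n}$. With $\psi(\theta,t):=\theta\log(\theta/t)-\theta+t\ge0$, we have

$$m\cdot\mathrm{KL}(p\|q)=\sum_{i=1}^n\psi(\theta_i,t_i).$$

**Standard Tools.** Besides the Markov, Chebyshev and Berry–Esseen inequalities, we use the following.

- $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$ [CT06].
- If $\|p-q\|_1\le\epsilon\le1/2$, then $|H(p)-H(q)|\le\epsilon\log(n/\epsilon)$ [CT06].
- The laws $\mathrm{Binomial}(m,s)$ and $\mathrm{Poisson}(ms)$ are within total variation distance $s$ [BH84].

## 4 Mathematical Abstraction of Training and Tuning

### 4.1 Training

Let $f(x):=\langle\exp(Ax),\mathbf 1_n\rangle^{-1}\exp(Ax)$. We call the model *free* if $A$ has rank $n$. In that case the logits $z=Ax$ range over all of $\mathbb R^n$, and the particular $A$ plays no role.

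**Definition 4.1** (Trained model). Given $\gamma\in[0,1]$ and a diagonal $W$, a trained model is a distribution $q=f(x)$ with $\nabla L(x)=0$. In the free model with $\gamma=0$ and $W=0$, we instead take $q=b$, which is the limit of every minimizing sequence.

For $W=wI_n$ and $\gamma<1$, we rescale the weights as

$$\lambda:=\frac{m\gamma}{1-\gamma},\qquad\rho:=\frac{m^2w^2}{1-\gamma}.$$

We allow ridge weights of every size. This is needed, because the convergence theorem of [SSZ23] assumes $W_{ii}^2\ge100$. There, $L(x)\le L(0)$ implies $\|Ax\|_2\le0.1$, so the minimizer is within a factor $e^{0.2}$ of uniform on every token, whatever the data.

### 4.2 Tuning

**Definition 4.2** (Size and coverage rule). Let $K\ge0$ be an integer. A *rule of depth $K$* is a possibly randomized map

$$\big(m,\ n,\ (\min\{N_i,K\})_{i\in[n]}\big)\ \longmapsto\ (\gamma,w).$$

Its risk is $\sup_p\mathbb E[\inf_q\mathrm{KL}(p\|q)]$, where $q$ ranges over the trained free models for $\gamma$ and $W=wI_n$. Let $\mathcal R_K$ be the infimum of the risk over rules of depth $K$. Let $\mathcal R_K^0$ be the infimum over those that always output $w=0$.

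Depth $0$ is tuning by size. Depth $1$ adds the set of seen tokens. Depth $2$ adds the singletons, and hence the Good–Turing estimate of coverage. Only the rule is restricted: training always uses the full counts.

## 5 Technique Overview

**One Equation for All Stationary Points.** In the free model, stationarity reads

$$N_i=t_i+\Big(\lambda+\frac{\rho}{t_i}\Big)\log\frac{t_i}{g}+\mu,\qquad\mu\ge0 .$$

Both regularizers pull every token toward the geometric mean $g$. For $\rho=0$, an unseen token receives a pseudo-count of roughly $\lambda\log g$, and $\log g$ behaves like $S$. The probability of an unseen token thus depends on how frequent the *frequent* tokens are, which coverage does not reveal.

**Two Worlds with the Same Coverage.** We build two random distributions in which most tokens have expected count $1$. In the heavy world, a small fraction of the tokens have expected count $\sqrt r$. Accuracy there forces $\lambda$ and $\rho$ to be at most about $1/\log r$. In the light world, those tokens have a large constant expected count. Weights that small then give each unseen token a pseudo-count of about $1/\Lambda$, or $1/\sqrt\Lambda$ with ridge. About $n/e$ tokens are unseen, which gives the lower bound. Matching Poisson mixtures makes the truncated counts nearly identical in law in the two worlds.

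**Matching Upper Bound.** A leave-one-out identity reduces the risk to a deterministic sum over tokens. Each singleton costs about $\log\Lambda$, and all other terms sum to $O(n)$.

**Cross-Entropy and Small Models.** With cross-entropy, an entropy weight $\tau$ gives an unseen token probability at most $e^{-1/\tau}$. It also biases frequent tokens by $\tau\log n$. Balancing these effects gives the exponent $2/3$. In the two-parameter model, we exhibit a direction along which the squared loss, the negative entropy and every squared logit increase simultaneously near $p$. No nonnegative combination of them can be stationary there.

## 6 Limits of Tuning

### 6.1 Size and Coverage

**Theorem 6.1** (Formal version of Theorem 1.2). *Fix $K\ge0$ and let $\Lambda=\min\{n,\log(m/n)\}$. Below, $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly in $m$ and $n$.*

- *Part 1. $\mathcal R_K^0\ge(\frac1e-o(1))\frac nm\log\Lambda$.*
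- *Part 2. $\mathcal R_K\ge(\frac1{2e}-o(1))\frac nm\log\Lambda$.*
- *Part 3. If $\Lambda\ge1$, the depth-$0$ rule $w=0$, $\lambda=1/(4\log(e+r))$ has risk at most $\frac nm(\frac1e\log\Lambda+C)$.*

**Proposition 6.2.** *In the free model, choose $w=0$ and*

$$\lambda=\frac{D}{4\,(nS+D\log(en/D))}.$$

*If $p$ has at most $s\le n$ nonzero entries, then $\mathbb E[\mathrm{KL}(p\|q)]\le Cs\log(en/s)/m$. In particular, the risk is at most $Cn/m$.*

### 6.2 Changing the Loss or the Dimension

For $\tau\in[0,\infty)$, let $q^\tau$ minimize $-\sum_ib_i\log q_i-\tau H(q)$ over all distributions, and let $q^\infty$ be uniform. This is the free, ridge-free model with cross-entropy as the reality loss and $\tau=\gamma/(1-\gamma)$.

**Theorem 6.3** (Formal version of Theorem 1.3). *Let $n\ge3$, and suppose that $\epsilon:=(n\log n/m)^{1/3}$ is below a sufficiently small absolute constant.*

- *Part 1. There is a $p$ such that, with probability at least $1/10$, $\inf_{\tau\in[0,\infty]}\mathrm{KL}(p\|q^\tau)\ge c\epsilon^2$.*
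- *Part 2. For $\tau=\epsilon/\log n$ and every $p$, $\mathbb E[\mathrm{KL}(p\|q^\tau)]\le C\epsilon^2$.*

**Theorem 6.4** (Formal version of Theorem 1.4). *There is an absolute constant $n_0$ such that the following hold.*

- *Part 1. For each even $n\ge n_0$, there are $A\in\mathbb R^{n\times2}$ and $p=f(x^*)$ with this property. For each $m\ge n_0$, with probability at least $1/3$, every trained model $q$ for every $\gamma\in[0,1]$ and every diagonal $W$ satisfies $\mathrm{TV}(p,q)\ge c\min\{1,\sqrt{n/m}\}$.*
- *Part 2. Let $A$ be arbitrary, $p=f(x^*)$, $\gamma=0$ and $W=0$. Any estimate $x$ with $L(x)\le L(x^*)$, such as a global minimizer, satisfies $\mathbb E[\mathrm{TV}(p,f(x))]\le\sqrt{n/m}$.*

For comparison, the minimum distance estimate achieves $O(\sqrt{d/m})$ in every $d$-dimensional softmax model [DL01].

## 7 Conclusion

We have determined what the entropy bonus can achieve in three settings. In the free model, tuning by size and coverage loses a factor of order $\log\Lambda$, with an exact constant when there is no ridge. Cross-entropy loses a polynomial factor. In a two-parameter model, the objective (1) can need a number of samples linear in the vocabulary size.

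The constant in $\mathcal R_K$ is determined only within a factor of two, and Theorem 6.1 does not cover non-scalar $W$. All results concern a single softmax distribution and independent samples.

## References

- [BH84] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.
- [BS04] D. Braess and T. Sauer. Bernstein polynomials and learning theory. *J. Approx. Theory*, 2004.
- [CR00] S. F. Chen and R. Rosenfeld. A survey of smoothing techniques for ME models. *IEEE Trans. Speech Audio Process.*, 2000.
- [CT06] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- [DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [DLS23] Y. Deng, Z. Li and Z. Song. Attention scheme inspired softmax regression. arXiv, 2023.
- [DPS07] M. Dudík, S. Phillips and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.
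- [FOOP17] M. Falahatgar, M. Ohannessian, A. Orlitsky and V. Pichapati. The power of absolute discounting: all-dimensional distribution estimation. *NeurIPS*, 2017.
- [Goo53] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.
- [Goo04] J. Goodman. Exponential priors for maximum entropy models. *HLT-NAACL*, 2004.
- [MBS+24] L. Malagutti, A. Buinovskij, A. Svete, C. Meister, A. Amini and R. Cotterell. The role of $n$-gram smoothing in the age of neural networks. arXiv:2403.17240, 2024.
- [MG22] J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.
- [Mou25] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.
- [MSC20] C. Meister, E. Salesky and R. Cotterell. Generalized entropy regularization or: there's nothing special about label smoothing. *ACL*, 2020.
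- [PTC+17] G. Pereyra, G. Tucker, J. Chorowski, Ł. Kaiser and G. Hinton. Regularizing neural networks by penalizing confident output distributions. arXiv:1701.06548, 2017.
- [SSZ23] R. Sinha, Z. Song and T. Zhou. A mathematical abstraction for balancing the trade-off between creativity and reality in large language models. arXiv, June 2023.
- [VV11] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- [WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

# Appendix

**Roadmap.** Section A collects basic facts and derives the stationarity equation. Section B proves the lower bounds of Theorem 6.1. Section C proves its upper bound and Proposition 6.2. Section D proves Theorem 6.3, and Section E proves Theorem 6.4.

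## A Preliminary

**Fact A.1.** *For $\theta\ge1$ and $t>0$, we have*

- *Part 1. $\psi(\theta,t)\ge\theta(\log(\theta/t)-1)$, and hence $\log t\ge\log\theta-1-\psi(\theta,t)$.*
- *Part 2. $t\le2\psi(\theta,t)+2\theta$.*

*Proof.* For Part 1, drop the term $t$ from $\psi$. For Part 2, apply $\log y\le y/2+\log2-1$ with $y=t/\theta$, which gives $\psi\ge t/2-\theta\log2$. ∎

**Fact A.2.** *Let $N'$ be the count vector of $m+1$ samples from $p$, and let $e_i$ be the $i$-th unit vector. Then we have*

- *Part 1. $(m+1)p_i\,\mathbb E[F(N)]=\mathbb E[N_i'\,F(N'-e_i)]$ for every $F\ge0$, where terms with $N_i'=0$ are zero.*
- *Part 2. $\mathbb E[\theta_i/(N_i+1)]\le1$.*
- *Part 3. Every estimate $q$ satisfies $\mathbb E[\mathrm{KL}(p\|q)]\le\mathbb E[\sum_ip_i\log((N_i+1)/t_i)]$.*
- *Part 4. $\sum_ip_i(1-p_i)^m\le n/(em)$.*

*Proof.* Part 1 follows from $(m+1)p_i\Pr[N=a]=(a_i+1)\Pr[N'=a+e_i]$. Part 2 is the case $F=1/(N_i+1)$. The two sides of Part 3 differ by $\sum_ip_i\mathbb E[\log(\theta_i/(N_i+1))]$, which is nonpositive by Jensen's inequality and Part 2. Part 4 follows from $ye^{-my}\le1/(em)$. ∎

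**Lemma A.3** (Stationary points). *Suppose that*

- *the model is free, $W=wI_n$ and $(\gamma,w)\ne(0,0)$;*
- *$q$ is a trained model.*

*Then we have*

- *Part 1. If $\gamma=1$, then $q$ is uniform.*
- *Part 2. If $\gamma<1$, there is a $\mu\ge0$, equal to zero when $w=0$, such that for every $i$,*
$$N_i=t_i+(\lambda+\rho/t_i)\log(t_i/g)+\mu. \tag{2}$$
- *Part 3. If $w=0$ and $\gamma<1$, the trained model exists and is unique. It is the softmax of the minimizer of $-\sum_ib_i\log\mathrm{softmax}(z)_i+\frac{\lambda}{2m}\|z\|_2^2$.*

*Proof.* Let $z=Ax$ and $\phi_i=(1-\gamma)(q_i-b_i)+\gamma\log q_i$. Since $A^\top$ is injective, stationarity means that

$$q_i(\phi_i-\langle q,\phi\rangle)+w^2z_i=0\quad\text{for all }i.$$

Summing over $i$ gives $w^2\sum_iz_i=0$. If $w=0$, we may shift $z$ so that $\sum_iz_i=0$ as well. Thus $z_i=\log(t_i/g)$, and the quantity $(1-\gamma)(q_i-b_i)+(\gamma+w^2/q_i)z_i$ does not depend on $i$.

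**Proof of Part 1.** All the $z_i$ have the same sign and they sum to zero. Hence $z=0$.

**Proof of Part 2.** Multiplying by $m/(1-\gamma)$ gives (2) for some real $\mu$. We have

$$n\mu=-\frac\rho g\sum_iz_ie^{-z_i}\ge-\frac\rho g\sum_iz_i=0,$$

where the first step sums (2) over $i$, and the second step uses $ye^{-y}\le y$ for all real $y$.

**Proof of Part 3.** For $w=0$ the steps above are reversible, and (2) reads $q-b+(\lambda/m)z=0$. This is the optimality condition of the stated strongly convex problem, and it implies $\sum_iz_i=0$. ∎

## B Lower Bound for Size and Coverage

In this section $K$ is fixed and $\ell:=\log\Lambda$ is sufficiently large in terms of $K$. Note that $n\ge e^\ell$ and $\log r\ge e^\ell$. We call $(\gamma,w)$ *small* if $\gamma<1$ and

$$\lambda+\rho\le\sigma:=\ell^7/\log r .$$

Since $\ell$ is large, $\sigma\le1/2$.

### B.1 The Heavy World Forces Small Weights

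**Lemma B.1.** *Suppose that*

- *$[n-1]=T\cup J$ is a partition with $n/(2\ell)\le|J|\le2n/\ell$;*
- *$\theta_i\in[1,K+1]$ for $i\in T$, and $\theta_j=\sqrt r$ for $j\in J$;*
- *$q$ is a trained free model for $(\gamma,wI_n)$ and any count vector;*
- *$m\cdot\mathrm{KL}(p\|q)\le\ell^2n$.*

*Then $(\gamma,w)$ is small.*

*Proof.* We may assume $(\gamma,w)\ne(0,0)$. Write $\psi_i=\psi(\theta_i,t_i)$, so that $\sum_i\psi_i\le\ell^2n$. The last token has $\theta_n\ge m-n\sqrt r\ge\sqrt r$.

**Step 1: a light token.** Part 2 of Fact A.1 gives $\sum_{i\in T}t_i\le3\ell^2n$. Since $|T|\ge n/2$, some $i_0\in T$ has $t_{i_0}\le6\ell^2$.

**Step 2: the geometric mean.** Part 1 of Fact A.1 gives

$$\log g\ge\frac1n\sum_i(\log\theta_i-1-\psi_i)\ge\frac{\log r}{4\ell}-1-\ell^2 .$$

Hence

$$\log(g/t_{i_0})\ge\frac{\log r}{8\ell}. \tag{3}$$

In particular $q$ is not uniform, so $\gamma<1$ and (2) holds.

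For an upper bound on $g$, let $k=|J|+1\le3n/\ell$. We have

$$\log g\le\log(6\ell^2)+\frac kn\log\frac mk\le\log(6\ell^2)+\frac3\ell\log r+1,$$

where the first step applies concavity of the logarithm on $T$ and on its complement, and the second step uses $k\log(n/k)\le n$. Thus $g\le\sqrt r/8$.

**Step 3: the multiplier.** Let $P=\{j:t_j\ge g\}$. If $j\notin T\cup P$, then $t_j\le\theta_j/8$, and Fact A.1 gives $\psi_j\ge\theta_j\ge\max\{\sqrt r,t_j\}$. So there are at most $\ell^2n/\sqrt r\le n/(4\ell)$ such tokens, and their $t_j$ sum to at most $\ell^2n$. It follows that

$$|P|\ge\frac n{4\ell},\qquad\sum_{i\notin P}t_i\le4\ell^2n .$$

We then have

$$|P|\,\mu\le\sum_{j\in P}(N_j-t_j)=\sum_{i\notin P}(t_i-N_i)\le4\ell^2n,$$

where the first step follows from (2), and the second step uses $\sum_iN_i=\sum_it_i$. Hence $\mu\le16\ell^3$.

**Step 4: the weights.** Equation (2) at $i_0$ gives

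$$(\lambda+\rho/t_{i_0})\log(g/t_{i_0})\le t_{i_0}+\mu\le22\ell^3 .$$

By (3) and Step 1, $\lambda\le C\ell^4/\log r$ and $\rho\le C\ell^6/\log r$. Their sum is at most $\sigma$. ∎

### B.2 Small Weights Neglect Unseen Tokens

**Lemma B.2.** *Suppose that*

- *$(\gamma,w)$ is small and $q$ is a trained free model;*
- *$G:=2S+\log(1/\sigma)$.*

*Then every unseen token has $t_i\le2\sigma G+\sqrt{\rho G}$.*

*Proof.* If $\gamma=w=0$, then $t_i=0$ for unseen tokens. Otherwise, (2) and $\mu\ge0$ give, for every token,

$$t_i\le N_i+(\lambda+\rho/t_i)\log(g/t_i). \tag{4}$$

If $t_i\ge1$, the right side is at most $N_i+\sigma\log^+g$. So every token satisfies $t_i\le(1+N_i)(1+\sigma\log^+g)$. Averaging the logarithms gives $\log g\le S+\sigma\log^+g$, and therefore $\log g\le2S$.

Now let $N_i=0$. If $t_i\le\sigma$, we are done because $G\ge\log2$. Otherwise $\log(g/t_i)\le G$, and (4) gives $t_i^2\le\lambda Gt_i+\rho G$. Hence $t_i\le\lambda G+\sqrt{\rho G}$. ∎

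### B.3 Two Worlds with the Same Coverage

Let $v(\theta)\in\mathbb R^{K+1}$ be the law of $\min\{\mathrm{Poisson}(\theta),K\}$.

**Lemma B.3.** *There are a constant $\kappa=\kappa(K)\ge K+1$ and distributions $\pi_{\rm heavy},\pi_{\rm light}$ such that*

- *Part 1. $\pi_{\rm heavy}$ has mass $1/\ell$ at $\sqrt r$, and its remaining mass lies in $[1,K+1]$.*
- *Part 2. $\pi_{\rm light}$ is supported in $[1,\kappa]$ and has mass $1-o(1)$ at $1$.*
- *Part 3. $\int v\,d\pi_{\rm heavy}=\int v\,d\pi_{\rm light}$.*

*Proof.* We first show that $v(1),\dots,v(K+1)$ form a basis. A linear functional of $v(\theta)$ has the form $\alpha+e^{-\theta}Q(\theta)$, where $Q$ is a polynomial of degree less than $K$. If it vanishes at $K+1$ points, then Rolle's theorem gives a zero of the $K$-th derivative of $\alpha e^\theta+Q(\theta)$. This forces $\alpha=0$, and then $Q=0$.

The vector $v(\theta)$ converges as $\theta\to\infty$. So we can fix $\kappa\ge K+1$ such that, whenever $\sqrt r\ge\kappa$,

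$$v(\kappa)-v(\sqrt r)=\sum_{j=1}^{K+1}c_jv(j)\qquad\text{with }|c_j|\le1 .$$

Summing the coordinates shows that $\sum_jc_j=0$. With $\delta_\theta$ denoting a point mass, define

$$\pi_{\rm light}=\Big(1-\frac{K+2}\ell\Big)\delta_1+\frac1\ell\sum_{j=1}^{K+1}\delta_j+\frac1\ell\delta_\kappa,$$

$$\pi_{\rm heavy}=\Big(1-\frac{K+2}\ell\Big)\delta_1+\frac1\ell\sum_{j=1}^{K+1}(1+c_j)\delta_j+\frac1\ell\delta_{\sqrt r}.$$

These are probability distributions with the three stated properties. ∎

### B.4 Proof of Parts 1 and 2 of Theorem 6.1

In each world, draw $\theta_1,\dots,\theta_{n-1}$ independently from the corresponding distribution, and give the remaining mass to token $n$. The worst-case risk of a rule is at least its average risk in either world.

**The rule cannot tell the worlds apart.** Given $\theta$, the first $n-1$ tokens have total probability at most $r^{-1/2}$. Their total count is binomial, and so is within total variation distance $r^{-1/2}$ of a Poisson variable. Given the total, both models split it by the same multinomial law. Hence $(N_i)_{i<n}$ is within distance $r^{-1/2}$ of independent $\mathrm{Poisson}(\theta_i)$ variables.

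Markov's inequality gives $\Pr[N_n<K]\le2r^{-1/2}$. By Part 3 of Lemma B.3, the inputs of the rule in the two worlds are therefore within distance $6r^{-1/2}=o(1)$.

**The heavy world.** By Chebyshev's inequality, the first condition of Lemma B.1 fails with probability $O(\ell/n)\le1/\ell$. Suppose that the output of the rule fails to be small with probability at least $2/\ell$. Then, with probability at least $1/\ell$, every trained model has $\mathrm{KL}(p\|q)>\ell^2n/m$. The risk is then at least $\ell n/m$, and we are done.

**The light world.** In the remaining case, the output is small with probability $1-o(1)$ in both worlds. In the light world, the following also hold with probability $1-o(1)$.

- $\sum_{i<n}N_i\le\kappa\ell n$, by Markov's inequality.
- At least $(1/e-o(1))n$ tokens have $\theta_i=1$ and $N_i=0$, by the Poisson approximation and Chebyshev's inequality.

The first event and concavity give

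$$S\le\log(1+\kappa\ell)+\frac{\log(1+m)}n\le\log(1+\kappa\ell)+\frac{\log r}n+1 .$$

Therefore

$$\sigma G\le\ell^7\Big(\frac{2\log(1+\kappa\ell)+2}{\log r}+\frac2n+\frac{\log\log r}{\log r}\Big)\le\frac{3\ell^8}\Lambda,$$

where the first step uses $\log(1/\sigma)\le\log\log r$, and the second step uses $n,\log r\ge\Lambda$ and the fact that $(\log y)/y$ decreases for $y\ge e$.

By Lemma B.2, every unseen token has $t_i\le6\ell^8/\Lambda$ if $w=0$, and $t_i\le C\ell^4/\sqrt\Lambda$ in general. Since $\psi(1,t)\ge\log(1/t)-1$, each unseen token with $\theta_i=1$ contributes at least $(1-o(1))\ell$ to $m\cdot\mathrm{KL}(p\|q)$ in the first case, and $(1/2-o(1))\ell$ in the second. Summing over these tokens proves both parts. ∎

## C Upper Bounds

Throughout this section the model is free and $w=0$.

### C.1 Bounds for One Count Vector

**Lemma C.1.** *Suppose that*

- *$0<\lambda\le1/4$ and $\lambda S\le1/2$;*
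- *$u:=\log(1/(\lambda S))$.*

*Then we have*

- *Part 1. $t_i\ge e^{-u}$ for every token.*
- *Part 2. If $N_i\ge1$, then $N_i\log^+(N_i/t_i)\le2\lambda\log(1+N_i)+8\lambda(1+u)^2$.*

*Proof.* Let $t_0>0$ solve $t_0+\lambda\log(t_0/g)=0$, and put $y_i=t_i/t_0$. By (2), we have $y_i\ge1$ and

$$N_i=t_0(y_i-1)+\lambda\log y_i,\qquad t_0=\frac\lambda n\sum_i\log y_i . \tag{5}$$

Since $0\le\log y_i\le y_i-1$, it follows that

$$1+\frac{N_i}{t_0+\lambda}\le y_i\le1+\frac{N_i}{t_0}.$$

**Proof of Part 1.** If $t_0\le1/2$, then $y_i\ge1+N_i$, and (5) gives $t_0\ge\lambda S$. Otherwise $t_0>1/2\ge\lambda S$. In both cases $t_i\ge t_0\ge e^{-u}$.

**Proof of Part 2.** By (5) and $y_i\le(1+N_i)e^u$,

$$N_i-t_i\le\Delta:=\lambda\log(1+N_i)+\lambda u .$$

If $t_i\ge N_i/2$, then $N_i\log^+(N_i/t_i)\le2\Delta$, which suffices. Otherwise $N_i<2\Delta\le N_i/2+2\lambda u$, so $N_i\le4\lambda u\le u$. In that case $N_i\log(N_i/t_i)\le N_i(\log N_i+u)\le8\lambda u^2$. ∎

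### C.2 Leave-One-Out Bound

Let $D'$ and $S'$ be the statistics of the sample $N'$ of size $m+1$. For a token $i$ seen in $N'$, a superscript $(i)$ denotes a quantity computed from $N'-e_i$. Removing one sample lowers $D'$ by at most $1$ and $nS'$ by at most $\log2$. Since at least one sample remains,

$$D'/2\le D^{(i)}\le D',\qquad S'/2\le S^{(i)}\le S'. \tag{6}$$

**Lemma C.2.** *Suppose that the choice of $\lambda$ meets the conditions of Lemma C.1 for every count vector. Then*

$$(m+1)\,\mathbb E[\mathrm{KL}(p\|q)]\le\mathbb E\Big[\sum_{i:N_i'=1}u^{(i)}+\sum_{i:N_i'\ge2}\Big(2+4\lambda^{(i)}\log(1+N_i')+16\lambda^{(i)}(1+u^{(i)})^2\Big)\Big].$$

*Proof.* By Parts 3 and 1 of Fact A.2, the left side is at most $\mathbb E[\sum_iN_i'\log^+(N_i'/t_i^{(i)})]$. If $N_i'=1$, apply Part 1 of Lemma C.1. If $N_i'=a+1$ with $a\ge1$, use

$$(a+1)\log^+\frac{a+1}t\le2+2a\log^+\frac at$$

and Part 2 of Lemma C.1. ∎

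Below, let $h:=\log(en/D')\ge1$.

### C.3 Proof of Part 3 of Theorem 6.1

Concavity gives $S\le\log(1+r)$, so the rule meets the conditions of Lemma C.1. Every count vector satisfies both $nS\ge D\log2$ and $nS\ge\log(1+m)$. With (6), these give

$$u^{(i)}\le\log\log r+h+C\qquad\text{and}\qquad u^{(i)}\le\log(8n).$$

Hence $u^{(i)}\le\log\Lambda+h+C$. Since $\Lambda\le1/\lambda$, we also have $\lambda(1+u^{(i)})^2\le Ch^2$.

Let $\Phi$ be the number of singletons in $N'$. The bracket in Lemma C.2 is at most

$$\Phi\log\Lambda+4\lambda nS'+CD'h^2\le\Phi\log\Lambda+Cn,$$

where the inequality uses (6) and the boundedness of $y\log^2(e/y)$ on $(0,1]$. Finally, Part 4 of Fact A.2 gives $\mathbb E[\Phi]/(m+1)\le n/(em)$. ∎

### C.4 Proof of Proposition 6.2

The rule has $\lambda\le1/4$ and $\lambda S\le D/(4n)\le1/4$. Since $nS\ge D\log2$,

$$\frac1{\lambda S}\le\frac{4n}D\Big(1+\frac{\log(en/D)}{\log2}\Big).$$

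By (6), we obtain $u^{(i)}\le Ch$, $\lambda^{(i)}\le1/(4h)$ and $\lambda^{(i)}\le D'/(2nS')$. The bracket in Lemma C.2 is therefore at most $CD'h$. The claim follows because $D'\le s$ and $y\log(en/y)$ increases on $[1,n]$. ∎

## D Cross-Entropy as the Reality Loss

For $0<\tau<\infty$, the objective is strictly convex and its minimizer $q=q^\tau$ is positive. The Lagrange condition says that $b_i/q_i-\tau\log q_i$ does not depend on $i$. Averaging under $q$ identifies the constant and gives

$$\frac{b_i}{q_i}=1+\tau y_i,\qquad y_i:=\log q_i+H(q). \tag{7}$$

In particular, an unseen token has $\log q_i=-1/\tau-H(q)$.

### D.1 Proof of Part 1 of Theorem 6.3

Let $k=\lfloor(n-1)/2\rfloor\ge n/4$. Give probability $3/4$ to token $1$, and probability $1/m$ to each of $k$ rare tokens. Divide the remaining mass, which lies in $[1/8,1/4]$, equally among $k$ further tokens. Then

$$\log p_1+H(p)=\sum_jp_j\log\frac{p_1}{p_j}\ge\frac18\log(3k)\ge\frac{\log n}{16}.$$

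The number of unseen rare tokens lies in $[0,k]$ and has mean at least $k/3$. So it is at least $k/6$ with probability at least $1/5$. Also $\Pr[|b_1-p_1|>\epsilon]\le1/(4m\epsilon^2)\le1/10$. With probability at least $1/10$, therefore, at least $k/6$ rare tokens are unseen and $|b_1-p_1|\le\epsilon$. Fix such a sample.

Consider any $\tau$ with $\mathrm{KL}(p\|q^\tau)\le\epsilon^2/2$. This excludes $\tau=0$ and $\tau=\infty$, and it gives $\|p-q\|_1\le\epsilon$. By continuity of entropy,

$$y_1\ge\frac{\log n}{16}-2\epsilon-\epsilon\log\frac n\epsilon\ge\frac{\log n}{20}.$$

Equation (7) gives $\tau y_1=(b_1-q_1)/q_1\le4\epsilon$. Hence $\tau\le80\epsilon/\log n$. Each unseen rare token then satisfies

$$\psi(1,t_i)\ge\frac1\tau-\log m-1\ge\frac{\log n}{160\epsilon},$$

where the first step follows from (7), and the second step uses $\log m\le2\log n+3\log(1/\epsilon)$ and the smallness of $\epsilon$. Summing over these tokens,

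$$\mathrm{KL}(p\|q^\tau)\ge\frac k{6m}\cdot\frac{\log n}{160\epsilon}\ge c\epsilon^2 .\qquad∎$$

### D.2 Proof of Part 2 of Theorem 6.3

By (7) and $H(q)\le\log m$, the quantity $\log((N_i+1)/t_i)$ is at most $1/\tau$ for an unseen token. For a seen token it is at most $2/(N_i+1)+\tau y_i$. Fact A.2 therefore gives

$$\mathbb E[\mathrm{KL}(p\|q)]\le\frac n{em\tau}+\frac{2n}m+\tau\,\mathbb E\Big[\sum_{i:N_i\ge1}p_iy_i\Big].$$

The first two terms are $O(\epsilon^2)$. To bound the third, note that $\sum_iq_iy_i=0$ and

$$V:=\sum_iq_iy_i^2\le\sum_iq_i\log^2q_i\le C\log^2n .$$

The last step treats $q_i\ge n^{-2}$ and $q_i<n^{-2}$ separately, using $y\log^2y\le C\sqrt y$ for the latter.

Equation (7) gives $\sum_ib_iy_i=\tau V$. It also gives $b_i\le2q_i$, because $\tau y_i\le\tau\log n\le1$. By the Cauchy–Schwarz inequality,

$$\sum_{i:N_i\ge1}p_iy_i\le\tau V+\sqrt{2V\chi},\qquad\chi:=\sum_{i:N_i\ge1}\frac{(p_i-b_i)^2}{b_i}\le\frac2m\sum_i\frac{(N_i-\theta_i)^2}{N_i+1}.$$

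Each term of the last sum has expectation at most $2$. For $\theta_i<1$, this follows from $\mathrm{Var}(N_i)\le1$. For $\theta_i\ge1$, expanding the square in $N_i+1$ and using Part 2 of Fact A.2 gives the bound $(\theta_i+1)/\theta_i$. Thus $\mathbb E[\chi]\le4n/m$, and the third term is at most $C\epsilon^2+C\epsilon\sqrt{n/m}\le C\epsilon^2$. ∎

## E A Model with Two Parameters

### E.1 The Construction

Let $n=2k+2$ and $\eta=k^{-1/2}$. The first two rows of $A$ are $(1,\eta)$ and $(1,-\eta)$. A *plus group* of $k$ rows equals $(0,1)$, and a *minus group* of $k$ rows equals $(0,-1)$.

Let $y=x_2$, and let $s=q_1+q_2$ for $q=f(x)$. The pair $(s,y)\in(0,1)\times\mathbb R$ is a smooth change of coordinates, with

$$x_1=\log\frac{ks}{1-s}+\log\cosh y-\log\cosh(\eta y).$$

The first two tokens have probabilities $s(1\pm\tanh(\eta y))/2$. Tokens in the two groups have probabilities $(1-s)(1\pm\tanh y)/(2k)$. Let $p$ correspond to $(s,y)=(1/2,1)$.

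Put $X=b_1-b_2$, and let $Y$ be the empirical mass of the plus group minus that of the minus group. Then $\mathbb EX=\frac12\tanh\eta$ and $\mathbb EY=\frac12\tanh1$. Define the event

$$\mathcal E:=\Big\{X\le\mathbb EX-\frac{0.1}{\sqrt m}\ \text{ and }\ |Y-\mathbb EY|\le\frac{10}{\sqrt m}\Big\}.$$

The variable $X$ averages $m$ independent variables in $\{-1,0,1\}$ of variance at least $1/4$. For large $n_0$, the Berry–Esseen inequality shows that the first condition has probability at least $0.4$. The second fails with probability at most $0.01$. Thus $\Pr[\mathcal E]\ge1/3$.

### E.2 All Terms Increase in the Same Direction

**Lemma E.1.** *Suppose that*

- *$n,m\ge n_0$ and $\mathcal E$ holds;*
- *$\mathrm{TV}(p,q)\le\delta:=c\min\{1,\sqrt{n/m}\}$, with $c$ sufficiently small;*
- *$\partial$ denotes the derivative in $y$ at fixed $s$.*

*Then we have*

- *Part 1. $\partial H(q)<0$.*
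- *Part 2. $\partial\,(Ax)_i^2\ge0$ for every $i$.*
- *Part 3. $\partial\,\frac12\|q-b\|_2^2>0$.*

*Proof.* The bound on total variation gives $|s-1/2|\le\delta$ and $|(1-s)\tanh y-\mathbb EY|\le2\delta$. Hence $s\in[1/3,2/3]$ and $|y-1|\le C\delta\le1/2$.

**Proof of Part 1.** At fixed $s$, the entropy is a constant plus a positive combination of the entropies of two coins with biases $\tanh(\eta y)$ and $\tanh y$. Both have negative derivative for $y>0$.

**Proof of Part 2.** In the two groups, the squared logit is $y^2$. The first two logits $x_1\pm\eta y$ are positive for large $k$. Their derivatives are at least $\tanh(1/2)-2\eta>0$.

**Proof of Part 3.** Direct differentiation gives

$$\partial\,\tfrac12\|q-b\|_2^2=\frac{s\eta}{2\cosh^2(\eta y)}\big(s\tanh(\eta y)-X\big)+\frac{(1-s)\eta^2}{2\cosh^2y}\big((1-s)\tanh y-Y\big).$$

We have $\eta\delta\le2c/\sqrt m$ and $|s\tanh(\eta y)-\mathbb EX|\le C\eta\delta$. So on $\mathcal E$ the first bracket is at least $0.05/\sqrt m$, and its coefficient is at least $\eta/10$. The second bracket is at least $-2\delta-10/\sqrt m$, and its coefficient lies in $[0,\eta^2/2]$. Therefore

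$$\partial\,\tfrac12\|q-b\|_2^2\ge\frac\eta{\sqrt m}\Big(\frac1{200}-2c-5\eta\Big)>0,$$

where the last step holds for small $c$ and large $n_0$. ∎

### E.3 Proof of Theorem 6.4

**Proof of Part 1.** On $\mathcal E$, Lemma E.1 gives $\partial L>0$ at every $x$ with $\mathrm{TV}(p,f(x))\le\delta$. This holds simultaneously for all $\gamma\in[0,1]$ and all diagonal $W$. So no such $x$ is stationary.

**Proof of Part 2.** The condition $L(x)\le L(x^*)$ gives $\|f(x)-b\|_2\le\|p-b\|_2$, and hence $\|f(x)-p\|_2\le2\|p-b\|_2$. We have

$$\mathbb E[\mathrm{TV}(p,f(x))]\le\sqrt n\cdot\mathbb E[\|p-b\|_2]\le\sqrt{n/m},$$

where the first step uses $\|\cdot\|_1\le\sqrt n\,\|\cdot\|_2$, and the second step uses $\mathbb E[\|p-b\|_2^2]\le1/m$. ∎
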